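\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbf{E}}
\newcommand{\ai}{\alpha_{\infty}}

\begin{document}
\title{\bf Harmonic-type Golden Section, Randomized Multiple Online Leasing, and the Exact Trade-off between Sure and Expected Competitive Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Hu, Luo and Xu showed that a group needing $m$ pairs of skis for an unknown continuous duration should buy them at the harmonic-type golden section points. This gives the optimal deterministic ratio $\alpha_m=\ai+1/(2m)+O(m^{-2})$, where $\ai=e/(e-1)$. We determine how far randomization can improve this ratio when every run must still be $\gamma$-competitive.

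For every $m$ and every $\gamma\geq\alpha_m$, we prove a lower bound on the expected ratio and construct a strategy that attains it. This holds both for unrestricted randomization and for strategies with $K$ equally likely outcomes. For $\alpha_m\le\gamma\leq2$, the optimum exceeds $\ai$ by
$$\Theta\Big(\frac1{m^2(\gamma-\ai)}+\frac1{mK}\Big).$$
For unrestricted randomization and bounded $\gamma$ we also find the sharp asymptotic constants. In particular, if the classical guarantee $2$ is kept on every run, the excess $1/(2m)$ can be reduced to about $0.497/m^2$ for large $m$, and no further.

For arbitrary tail constraints whose thresholds are at least a fixed $\gamma_0>\ai$, we determine the optimal expected ratio up to $O(m^{-3})$. Finally, for fixed $\gamma>\ai$ and $m\to\infty$, the least probability of exceeding $\gamma$ that is compatible with expected ratio exactly $\ai$ is $(1+o(1))/((e-1)(\gamma-1)m)$.
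\end{abstract}

\noindent{\bf Keywords:} Multiple online leasing, Harmonic-type golden section, Randomized strategy, Tail constraint, Control and staggering strategy, Competitive ratio, Lower bound

\section{Introduction}

There are two ways to beat the ratio $2$ in online leasing. One is to choose the purchase time at random, which helps on average but allows very bad runs. The other, open to anyone who needs several units, is to spread the purchases over time, which helps less but helps on every run. This paper determines what the two achieve together. Section 1.3 shows the effect for two pairs of skis and one coin.

\subsection{Multiple Online Leasing and the Golden Section}

In the ski rental problem, a pair of skis is rented at unit rate or bought at price $s$, and the skiing duration is unknown. The optimal deterministic competitive ratio is $2$ (Karlin et al. \cite{KMRS}), and the optimal randomized ratio is $\ai=e/(e-1)$ (Karlin et al. \cite{KMMO}).

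Hu et al. \cite{HLX} studied the $m$-fold problem, in which $m$ pairs are needed for the same duration. Let $\omega_m$ be the positive root of their harmonic-type golden section equation
$$\frac1{\omega}+\frac1{\omega+1}+\cdots+\frac1{\omega+m-1}=1 .$$
They proved \cite[Theorems 5.1 and 5.2]{HLX} that the optimal deterministic ratio is $\alpha_m=1+\omega_m/m$. It is attained only by buying at $s$ times the partial sums of the left-hand side. Comparison with an integral gives $\ln(1+m/\omega_m)<1$, and the midpoint rule gives $\ln(1+m/(\omega_m-\frac12))=1+O(m^{-2})$. Hence, in agreement with \cite[Corollary 8.1]{HLX},
\begin{equation}\label{alpham}
\ai<\alpha_m=\ai+\frac1{2m}+O(m^{-2}).
\end{equation}

\subsection{Randomization and Tail Risk}

The strategy of \cite{KMMO} may buy arbitrarily early, so its realized ratio is unbounded. Dinitz et al. \cite{DILMV} introduced tail constraints, which require that for every duration the ratio exceeds $\gamma$ with probability at most $\delta$. They characterized the optimal strategy for one pair of skis in discrete time. Cui and Dinitz \cite{CD} treated two-slope ski rental. Basiak et al. \cite{BBST} studied the pure case $\delta=0$ for online bidding, line search and TCP acknowledgment. Our model comes from these papers and from \cite{HLX}. We know of no earlier determination of the trade-off for $m\geq2$.

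Several of our tools are also known. Lotker et al. \cite{LPR} describe a randomized leasing strategy by its mean profile and consider profiles that spend as fast as a target ratio permits. Rounding a profile with one uniform offset is systematic sampling (Madow \cite{Madow}). Cosson and Massouli\'e \cite{CM} use the correspondence between a team of deterministic agents and an algorithm with few random bits.

The new difficulty for $m\geq2$ is that a late purchase can be unsafe even if it occurs before time $s$. The extra rent uses up money that later purchases need. Our main step shows that the delays caused by randomization can be arranged so that this never breaks the guarantee.

\subsection{Double Online Leasing with One Coin}

Let $m=2$ and $s=1$. The golden section strategy buys at times $(\sqrt5-1)/2$ and $1$, and has ratio $(5+\sqrt5)/4\approx1.809$. Suppose that the skiers accept the ratio $2$ on any single run. The earliest they can buy is then at times $(1/2,5/6)$. Postponing only the first purchase is unsafe: the times $(3/5,5/6)$ have ratio $2.06$.

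Put $\theta=(\sqrt{190}-10)/6\approx0.631$, and toss a fair coin between the schedules
$$(1/2,\;5/6)\qquad\hbox{and}\qquad(\theta,\;1).$$
Their competitive ratios are $2$ and $(3+\theta)/2<2$. The expected ratio is largest when skiing ends at a purchase time. At the times $1/2$, $\theta$, $5/6$ and $1$ it equals, respectively,
$$\frac32,\qquad\frac34+\frac5{8\theta}\approx1.741,\qquad \frac{31+6\theta}{20}\approx1.739,\qquad\frac{19+3\theta}{12}\approx1.741 .$$
Thus one coin lowers $1.809$ to $(28+\sqrt{190})/24\approx1.741$ while keeping every run $2$-competitive. We shall see that this is optimal for one coin, and that with unrestricted randomization the optimum is about $1.699$.

\subsection{Content and Organization}

$\bullet$ {\bf Section 2} states the model and introduces golden times and budget functions.

$\bullet$ {\bf Section 3} finds the optimal expected ratio for every $m$, every guarantee $\gamma\geq\alpha_m$ and every number of equally likely outcomes (Theorems \ref{upper} and \ref{optimal}).

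$\bullet$ {\bf Section 4} derives the asymptotic form of the trade-off for bounded $\gamma$.

$\bullet$ {\bf Section 5} treats tail constraints with thresholds bounded away from $\ai$, for large $m$.

$\bullet$ {\bf Section 6} summarizes the results and lists open questions.

\section{Randomized Multiple Online Leasing Problem}

\subsection{Problem Statement and Competitive Analysis Model}

By scaling we take $s=1$. A {\bf schedule} is a list of purchase times $0\leq t_1\leq\cdots\leq t_m\leq\infty$. It owns $n(t)=\#\{j:t_j\leq t\}$ pairs at time $t$. For a duration $T>0$, its cost and its ratio to the offline optimum are
$$C(T)=n(T)+\int_0^T(m-n(t))\,dt,\qquad R(T)=\frac{C(T)}{m\min\{T,1\}}.$$
It is $\gamma$-competitive if $R(T)\leq\gamma$ for all $T$. If $t_m\leq1$, then $R$ is constant on $[1,\infty)$.

A {\bf strategy} is a random schedule, chosen independently of $T$. Its {\bf expected ratio} is $\sup_T\E R(T)$. Its {\bf sure ratio} is at most $\gamma$ if the schedule is $\gamma$-competitive with probability one. By \cite{HLX}, this is possible exactly when $\gamma\geq\alpha_m$. For $0<T\leq1$ and $d>0$,
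\begin{equation}\label{mean}
\E R(T)\leq1+\frac dm\iff \E n(T)\leq dT+\int_0^T\E n(t)\,dt .
\end{equation}

\begin{definition}
For a positive integer $K$, a {\bf $K$-strategy} chooses uniformly from a list of $K$ schedules, with repetitions allowed. An $\infty$-strategy is any strategy. For $\gamma\geq\alpha_m$, let $\rho_{m,K}(\gamma)$ be the infimum of the expected ratio over all $K$-strategies with sure ratio at most $\gamma$. We write $\rho_m=\rho_{m,\infty}$.
\end{definition}

\subsection{Golden Times and Budget Functions}

For $\gamma\geq\alpha_m$, define the {\bf golden times} with basis $c=m(\gamma-1)$ by
$$\tau_0=0,\qquad\tau_j=\frac1c+\frac1{c+1}+\cdots+\frac1{c+j-1}\quad(1\leq j\leq m).$$
Since $c\geq\omega_m$, we have $\tau_m\leq1$. Put $N_\gamma(t)=\#\{1\le j\le m:\tau_j\leq t\}$.

\begin{lemma}\label{delay}
For a schedule, let $z_j=t_j-\tau_j$ be its delays, and consider the inequalities
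\begin{equation}\label{z}
z_1+\cdots+z_{j-1}\leq(c+j-1)z_j\qquad(1\leq j\leq m).
\end{equation}
$(i)$ A $\gamma$-competitive schedule satisfies \eqref{z}, and $n(t)\leq N_\gamma(t)$ for all $t$.

\noindent$(ii)$ A schedule that satisfies \eqref{z} and has $t_m\leq1$ is $\gamma$-competitive.
\end{lemma}

\begin{proof}
Let $Q_j(T)=j+t_1+\cdots+t_j+(m-j)T$. Then $C(T)=Q_j(T)$ when $n(T)=j$. The inequality $Q_j(t_j)\leq\gamma mt_j$ reads
$$j+t_1+\cdots+t_{j-1}\leq(c+j-1)t_j .$$
The golden times satisfy it with equality, because $c\tau_1=1$ and $(c+j)\tau_{j+1}-(c+j-1)\tau_j=1+\tau_j$. So it is equivalent to the $j$-th inequality in \eqref{z}.

$(i)$ A $\gamma$-competitive schedule has $0<t_j<\infty$ and $Q_j(t_j)\leq C(t_j)\leq\gamma mt_j$. Hence \eqref{z} holds, and induction gives $z_j\geq0$ for all $j$.

$(ii)$ The slope of $Q_j$ is less than $\gamma m$, so $Q_j(T)\leq\gamma mT$ for $T\geq t_j$. Also $Q_0(T)=mT$. Thus $R(T)\leq\gamma$ for $T\leq1$, and hence for all $T$.
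\end{proof}

Write $[y]_K=\lfloor Ky\rfloor/K$, $[y]_\infty=y$ and $y_+=\max\{y,0\}$.

\begin{definition}
A {\bf cap} is a nondecreasing right-continuous function $N:[0,\infty)\to[0,m]$. Given $N$, $K$ and $d>0$, the {\bf budget function} $B$ and the {\bf holding function} $x$ are defined by
\begin{equation}\label{budget}
B(t)=\int_0^t(d+x(u))\,du,\qquad x(t)=\min\{N(t),[B(t)]_K\}.
\end{equation}
\end{definition}

In view of \eqref{mean}, $x$ is the mean holding obtained by buying as soon as both the cap and the expected ratio $1+d/m$ permit.

\begin{lemma}\label{basic}
Equation \eqref{budget} has a unique solution, and the following statements hold.

\noindent$(i)$ If $A$ is Lipschitz on $[0,1]$, $A(0)=0$ and $A'\leq d+\min\{N,[A]_K\}$ almost everywhere, then $A\leq B$ on $[0,1]$.

\noindent$(ii)$ We have $td\leq B(t)\leq d(e^t-1)$, and $B(1)$ is continuous and strictly increasing in $d$. Thus $B(1)=m$ for exactly one value $d=d_K(N)$, and $m/(e-1)\leq d_K(N)\leq m$.

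\noindent$(iii)$ For $K=\infty$ and $d=d_\infty(N)$,
\begin{equation}\label{loss}
1+\frac dm=\ai+\frac{\ai}m\int_0^1e^{-t}\,(B(t)-N(t))_+\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $K=\infty$. The map $y\mapsto\min\{N(t),y\}$ is nondecreasing and $1$-Lipschitz. Picard iteration and Gronwall's inequality give existence, uniqueness and continuity in $d$. Gronwall's inequality applied to $(A-B)_+$ gives $(i)$.

Let $K<\infty$. Any solution has slope at least $d$. The times $b_i$ at which it equals $i/K$ are determined successively by
$$b_0=0,\qquad\int_{b_i}^{b_{i+1}}\big(d+\min\{N(t),i/K\}\big)\,dt=\frac1K .$$
This gives existence and uniqueness. Each $b_i$ is continuous in $d$, and therefore so is $B(1)$. For $(i)$, assume $A\leq B$ on $[0,b_i]$, where $b_i<1$. Let $t'$ be the first time at which $A=(i+1)/K$, or $\infty$ if there is none. Between $b_i$ and $\min\{t',b_{i+1},1\}$ we have $[A]_K\leq i/K=[B]_K$, so $A\leq B$ there. This excludes $t'<b_{i+1}$ and completes the induction.

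For either kind of $K$, the bounds in $(ii)$ follow from $d\leq B'\leq d+B$. By $(i)$, increasing $d$ does not decrease $B$ or $x$ on $[0,1]$. Hence it strictly increases $B(1)=d+\int_0^1x$.

For $(iii)$, write the equation as $B'=d+B-(B-N)_+$. Then
$$m=B(1)=(e-1)d-e\int_0^1e^{-t}(B-N)_+\,dt,$$
which is \eqref{loss}.
\end{proof}

\section{Optimal Strategy under a Sure Guarantee}

Fix $m$, $K$ and $\gamma\geq\alpha_m$. Let $d=d_K(N_\gamma)$, and let $B$ and $x$ be given by \eqref{budget} with $N=N_\gamma$.

\medskip\noindent{\bf Control and Staggering Strategy ($CST$)}

{\bf Control}: Never buy the $j$-th pair before the golden time $\tau_j$.

{\bf Staggering}: Draw one number $U$, uniformly from $\{1/K,2/K,\ldots,1\}$, or from $(0,1]$ if $K=\infty$. Buy the $j$-th pair at time
$$t_j=\max\{\tau_j,\;B^{-1}(j-1+U)\}.$$

\begin{theorem}\label{upper}
The $CST$ strategy is a $K$-strategy with expected ratio at most $1+d/m$. Its schedule is $\gamma$-competitive for every value of $U$.
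\end{theorem}

\begin{proof}
Since $\tau_m\leq1$ and $B(1)=m$, we have $t_m\leq1$. The definition of $x$ shows that $t_j\leq t$ exactly when $j-1+U\leq x(t)$. Summing the probabilities of these events gives $\E n(t)=x(t)$. As $x\leq B$, the bound on the expected ratio follows from \eqref{mean}.

We next show that $d\leq c$. The schedule $(\tau_j)$ is $\gamma$-competitive by Lemma \ref{delay}. So by \eqref{mean}, the function $A(t)=ct+\int_0^tN_\gamma$ satisfies $N_\gamma\leq A$ on $[0,1]$. Since $N_\gamma$ is integer-valued, $A$ solves \eqref{budget} there with $c$ in place of $d$. Also $A(1)\geq N_\gamma(1)=m$. Lemma \ref{basic} now gives
\begin{equation}\label{dc}
\frac m{e-1}\leq d\leq c .
\end{equation}

Fix $U$ and let $z_j=t_j-\tau_j\geq0$. We claim that
\begin{equation}\label{mono}
(d+j)z_j\leq(d+j+1)z_{j+1}\qquad(1\leq j<m).
\end{equation}
This is clear if $z_j=0$. Otherwise $B(t_j)=j-1+U$, while $B(t_{j+1})\geq j+U$. Before time $t_{j+1}$ we have $x\leq j+1$, and before time $\tau_{j+1}$ we have $x\leq j$. Therefore
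\begin{align*}
1\leq\int_{t_j}^{t_{j+1}}(d+x(t))\,dt&\leq(d+j)(t_{j+1}-t_j)+z_{j+1}\\
&=\frac{d+j}{c+j}+(d+j+1)z_{j+1}-(d+j)z_j .
\end{align*}
Since $d\leq c$, this proves \eqref{mono}. By \eqref{mono} and both inequalities in \eqref{dc},
$$\sum_{l=1}^jz_l\leq(d+j)z_j\sum_{l=1}^j\frac1{d+l}\leq(d+j)z_j\ln\Big(1+\frac md\Big)\leq(c+j)z_j .$$
This is \eqref{z}, and Lemma \ref{delay}$(ii)$ completes the proof.
\end{proof}

We state the lower bound for an arbitrary cap, since Section 5 needs it in that form.

\begin{lemma}\label{lower}
Let $N$ be a cap. A $K$-strategy with $\E n(t)\leq N(t)$ for $0<t<1$ has expected ratio at least $1+d_K(N)/m$.
\end{lemma}

\begin{proof}
Suppose that the expected ratio is at most $1+d'/m$, where $d'>0$. Put $A(t)=d't+\int_0^t\E n(u)\,du$. By \eqref{mean}, $\E n\leq A$ on $(0,1]$. For finite $K$, the value $\E n(t)$ is a multiple of $1/K$. Hence $\E n\leq\min\{N,[A]_K\}$ on $(0,1)$, and by Lemma \ref{basic}$(i)$, $A$ is at most the budget function with parameter $d'$.

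Every schedule either buys all $m$ pairs or pays unbounded rent. Thus $\lim_{T\to\infty}C(T)\geq m+\int_0^1(m-n)$. By monotone convergence,
$$m+d'\geq2m-\int_0^1\E n(t)\,dt,$$
that is, $A(1)\geq m$. Lemma \ref{basic}$(ii)$ gives $d'\geq d_K(N)$.
\end{proof}

\begin{theorem}\label{optimal}
For every $m\geq1$, $K\in\{1,2,\ldots,\infty\}$ and $\gamma\geq\alpha_m$, the $CST$ strategy is optimal, and
$$\rho_{m,K}(\gamma)=1+\frac{d_K(N_\gamma)}m .$$
\end{theorem}

\begin{proof}
By Lemma \ref{delay}$(i)$, a strategy with sure ratio at most $\gamma$ has $\E n\leq N_\gamma$. Apply Lemma \ref{lower} and Theorem \ref{upper}.
\end{proof}

\begin{corollary}\label{rec}
Let $K<\infty$ and $\gamma\ge\alpha_m$. For $d>0$ define
\begin{equation}\label{q}
q_i=\max\Big\{\tau_{\lceil i/K\rceil},\;\frac{i+q_1+\cdots+q_{i-1}}{Kd+i-1}\Big\}\qquad(1\leq i\leq mK).
\end{equation}
Then $d_K(N_\gamma)$ is the least $d$ for which $q_{mK}\leq1$. For this $d$, the schedules of $CST$ are $(q_k,q_{K+k},\ldots,q_{(m-1)K+k})$, $1\leq k\leq K$.
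\end{corollary}

\begin{proof}
For any $d>0$, let $b_i=B^{-1}(i/K)$, and define $q_0=0$ and $q_i=\max\{\tau_{\lceil i/K\rceil},b_i\}$. We show that these numbers satisfy \eqref{q}. The function $x$ first reaches $i/K$ at $q_i$. So on $[q_{i-1},q_i]$, the function $KB$ agrees with the increasing linear function $\ell(t)=Ktd+\sum_{1\le l<i}(t-q_l)$. The fraction in \eqref{q} is the root of $\ell(t)=i$.

If $b_i\geq q_{i-1}$, this root is $b_i$. Otherwise both the root and $b_i$ are less than $q_{i-1}$. In that case $q_{i-1}>b_{i-1}$, so $q_{i-1}=\tau_{\lceil(i-1)/K\rceil}\leq\tau_{\lceil i/K\rceil}$, and \eqref{q} again holds. Finally, $B(1)\geq m$ if and only if $b_{mK}\leq1$, and this is equivalent to $q_{mK}\leq1$.
\end{proof}

\begin{remark}
The two entries in \eqref{q} come from two harmonic-type golden sections. The first has dimension $m$ and protects each run. The second, taken alone, generates the golden times of dimension $mK$ with basis $Kd$, and protects the expectation. For $m=K=\gamma=2$ and $Kd=\theta+7/3$, the recursion gives $1/2,\theta,5/6,1$. Here $q_4=1>\tau_2$, so $B(1)=2$. Hence the strategy of Section 1.3 is optimal.
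\end{remark}

\section{Asymptotic Analysis of the Trade-off}

Until Corollary \ref{theta} we take $K=\infty$, $d=d_\infty(N_\gamma)$ and $\rho=\rho_m(\gamma)$. Since $\ai\leq\rho\leq\alpha_m$, equation \eqref{alpham} gives $d=m/(e-1)+O(1)$.

\begin{lemma}\label{w}
Let $w_j=\min\{1,j-B(\tau_j)\}$ for $0\le j\le m$. Then $w_0=0$, all $w_j$ lie in $[0,1]$, and
\begin{equation}\label{wrec}
w_{j+1}=\min\Big\{1,\;\frac{c-d}{c+j}+(d+j)\ln\frac{d+j}{d+j-w_j}\Big\}.
\end{equation}
Moreover, uniformly in $\gamma\ge\alpha_m$,
\begin{equation}\label{sum}
\rho-\ai=\big(1+O(m^{-1})\big)\frac{\ai}{2m}\sum_{j=1}^me^{-\tau_j}\frac{(1-w_j)^2}{d+j-1}.
\end{equation}
\end{lemma}

\begin{proof}
Assume inductively that $v=j-B(\tau_j)\geq0$. On $[\tau_j,\tau_{j+1})$ we have $B'=d+B$ until $B$ reaches $j$, and $B'=d+j$ afterwards. The time needed to reach $j$ is $\lambda=\ln\frac{d+j}{d+j-v}$. If $\lambda\leq1/(c+j)$, then
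$$j+1-B(\tau_{j+1})=\frac{c-d}{c+j}+(d+j)\lambda\in[0,1].$$
Otherwise $B(\tau_{j+1})<j$, and the middle expression exceeds $1$. For any $v\geq1$ we have $\lambda>1/(d+j)\geq1/(c+j)$, so replacing $v$ by $w_j$ does not affect the outcome. This proves \eqref{wrec}.

On $[\tau_{j-1},\tau_j)$, the function $(B-N_\gamma)_+$ is therefore zero, except for a final linear rise to $1-w_j$ with slope $d+j-1$. This rise lasts at most $1/d=O(1/m)$. On $[\tau_m,1]$ the function is zero. Substitution in \eqref{loss} gives \eqref{sum}.
\end{proof}

\subsection{Guarantees Close to the Golden Section Ratio}

For $\eta\geq0$, let $W_\eta$ solve
\begin{equation}\label{ode}
W'=\eta+W-\tfrac12+\tfrac12(1-W)_+^2,\qquad W(0)=0,
\end{equation}
and put $V(\eta)=W_\eta(1)$. While $W\leq1$, the equation is $W'=\eta+W^2/2$. Its right-hand side is nondecreasing in $W\ge0$ and strictly increasing in $\eta$. Thus $V$ increases continuously and strictly from $V(0)=0$ to $\infty$. Explicitly, for $\eta>0$ and $t_\eta=\sqrt{2/\eta}\,\arctan(1/\sqrt{2\eta})$,
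$$V(\eta)=\begin{cases}\sqrt{2\eta}\,\tan\sqrt{\eta/2},&t_\eta\geq1;\\[1mm] (\eta+\frac12)e^{1-t_\eta}-\eta+\frac12,&t_\eta<1.\end{cases}$$

\begin{theorem}\label{window}
Let $m\to\infty$, with $\gamma=\gamma(m)\geq\alpha_m$ and $m(\gamma-\ai)\to a<\infty$. Then $a\geq1/2$, and
$$m\,(\rho_m(\gamma)-\ai)\longrightarrow a-V^{-1}\big((e-1)(a-\tfrac12)\big)>0 .$$
\end{theorem}

\begin{proof}
The numbers $c-d=m(\gamma-\rho)$ are nonnegative and bounded. Pass to any subsequence on which they converge, say to $\eta$. The steps $h_j=\tau_{j+1}-\tau_j=1/(c+j)$ are of order $1/m$, we have $1/(d+j)=(1+O(1/m))h_j$, and $\tau_m\to1$. Expanding the logarithm in \eqref{wrec} gives, uniformly in $j$,
$$w_{j+1}=\min\{1,\;w_j+h_j(\eta+w_j^2/2+o(1))\}.$$
By \eqref{ode}, the numbers $\min\{1,W_\eta(\tau_j)\}$ satisfy a relation of the same form. The absolute differences $\Delta_j$ between the two sequences satisfy $\Delta_0=0$ and $\Delta_{j+1}\leq(1+h_j)\Delta_j+o(h_j)$. Since $\sum h_j\leq1$, they tend to zero uniformly. The sum in \eqref{sum} is then asymptotically a Riemann sum, and
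$$m(\rho-\ai)\longrightarrow\beta:=\frac{\ai}2\int_0^1e^{-t}(1-W_\eta(t))_+^2\,dt>0 .$$
By the definition of $\eta$, we have $a=\eta+\beta$. Multiplying \eqref{ode} by $e^{1-t}$ and integrating gives
$$V(\eta)=(e-1)(\eta-\tfrac12+\beta)=(e-1)(a-\tfrac12).$$
So $a\geq1/2$, and $\eta$ does not depend on the subsequence. The limit is $\beta=a-\eta$.
\end{proof}

\subsection{Looser Guarantees}

Put $\varepsilon=(\gamma-\ai)/(\gamma-1)\in(0,1)$.

\begin{theorem}\label{loose}
Let $m\to\infty$, with $\gamma=\gamma(m)$ bounded and $m(\gamma-\ai)\to\infty$. Then
$$\rho_m(\gamma)-\ai=(1+o(1))\,\frac e{2m^2}\sum_{j\geq1}(1-j\varepsilon)_+^2 .$$
If in addition $\gamma\to\ai$, then
$$(\gamma-\ai)(\rho_m(\gamma)-\ai)=(1+o(1))\,\frac{e}{6(e-1)m^2}.$$
\end{theorem}

\begin{proof}
We have $(c-d)/c=(1+o(1))\varepsilon$ and $m\varepsilon\to\infty$. Let $J=\lceil2/\varepsilon\rceil=o(m)$. For $j\leq J$, the second entry in \eqref{wrec} is
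$$w_j+\frac{c-d}{c+j}+O(m^{-1})=w_j+(1+o(1))\varepsilon .$$
Thus $w_j=\min\{1,j\varepsilon\}+o(1)$ uniformly for $j\leq J$, and $w_j=1$ for $j\geq J$. For $j\leq J$ we also have $\tau_j=o(1)$ and $d+j-1=(1+o(1))m/(e-1)$.

Write $S$ for the sum in the theorem. By \eqref{sum}, $\rho-\ai=(1+o(1))\frac e{2m^2}(S+o(1/\varepsilon))$. Comparison with integrals gives
\begin{equation}\label{S}
\frac{(1-\varepsilon)^3}{3\varepsilon}\leq S\leq\frac1{3\varepsilon}.
\end{equation}
Since $\gamma$ is bounded, $\varepsilon$ is bounded away from $1$, so the error term is $o(S)$. If $\gamma\to\ai$, then $\varepsilon\sim(e-1)(\gamma-\ai)$ and $S\sim1/(3\varepsilon)$.
\end{proof}

\begin{corollary}\label{theta}
For all $m\geq1$, $K\in\{1,2,\ldots,\infty\}$ and $\alpha_m\leq\gamma\leq2$,
$$\rho_{m,K}(\gamma)-\ai=\Theta\Big(\frac1{m^2(\gamma-\ai)}+\frac1{mK}\Big),$$
where the implied constants are absolute.
\end{corollary}

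\begin{proof}
First let $K=\infty$, and put $P=m^2(\gamma-\ai)(\rho_m(\gamma)-\ai)$. For fixed $m$,
$$m^2(\alpha_m-\ai)(\rho_m(2)-\ai)\leq P\leq m^2 .$$
The left-hand side is positive by \eqref{alpham} and \eqref{loss}, because $B$ is positive and the cap is zero on $(0,\tau_1)$. Any sequence of pairs $(m,\gamma)$ with $m\to\infty$ has a subsequence covered by Theorem \ref{window} or Theorem \ref{loose}. By those theorems and \eqref{S}, $P$ tends neither to $0$ nor to $\infty$ on it. Hence $P=\Theta(1)$.

Now let $K<\infty$. Merging the $K$ schedules of a strategy gives one schedule for $mK$ pairs, whose competitive ratio is the expected ratio of the strategy. So $\rho_{m,K}(\gamma)\geq\max\{\rho_m(\gamma),\alpha_{mK}\}$, and the lower bound follows from \eqref{alpham}.

For the upper bound, the unrestricted budget function satisfies
$$B'=d+\min\{N_\gamma,B\}\leq d+\frac1K+\min\{N_\gamma,[B]_K\}.$$
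By Lemma \ref{basic}, $d_K(N_\gamma)\leq d+1/K$. Hence $\rho_{m,K}(\gamma)\leq\rho_m(\gamma)+1/(mK)$.
\end{proof}

For $\gamma=2$, the sum in Theorem \ref{loose} has two nonzero terms, and
$$m^2(\rho_m(2)-\ai)\longrightarrow\frac{e\,(1+(3-e)^2)}{2(e-1)^2}\approx0.497 .$$
By Corollary \ref{theta}, $\log_2m+O(1)$ random bits are necessary and sufficient for an excess of this order. Table 1 gives rounded values, with $\rho_m(2)$ obtained by integrating \eqref{budget} piece by piece.

\begin{center}
{\bf Table 1: Golden section ratio and optimal expected ratio for $\gamma=2$}\\[1mm]
\begin{tabular}{c|ccccc}\hline
$m$&1&2&3&10&100\\\hline
$\alpha_m$&2&1.8090&1.7381&1.6310&1.5870\\
$\rho_m(2)$&2&1.6993&1.6325&1.5867&1.5820\\\hline
\end{tabular}
\end{center}

\section{Multiple Online Leasing under Tail Constraints}

We now allow the guarantee to fail with prescribed probabilities. Randomization is unrestricted in this section.

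\begin{definition}
Fix $\gamma_0>\ai$. A {\bf tail profile} is a random variable $G$ with values in $[\gamma_0,\infty]$, whose law may depend on $m$. A strategy obeys $G$ {\bf pointwise} if $\Pr(R(T)>\gamma)\leq\Pr(G>\gamma)$ for all $T$ and $\gamma$. It obeys $G$ {\bf uniformly} if $\Pr(\sup_TR(T)>\gamma)\leq\Pr(G>\gamma)$ for all $\gamma$.
\end{definition}

The uniform condition implies the pointwise one. A finite family of constraints $(\gamma_i,\delta_i)$ in the sense of \cite{DILMV}, with all $\gamma_i\geq\gamma_0$, is the pointwise condition for $\Pr(G>\gamma)=\min(\{1\}\cup\{\delta_i:\gamma_i\leq\gamma\})$.

For $y\geq0$ put
$$H(y)=\E\min\{m,\lfloor(G-1)y\rfloor\},$$
where the minimum is read as $m$ when $G=\infty$. Let
$$I=\int_0^m\Big(\frac y{e-1}-H(y)\Big)_+dy .$$

\begin{theorem}\label{tail}
Fix $\gamma_0>\ai$. For all sufficiently large $m$ and every tail profile $G$, the optimal expected ratio of a strategy that obeys $G$ is
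$$\ai+\frac{\ai I}{m^2}+O(m^{-3}),$$
under either the pointwise or the uniform condition. The threshold for $m$ and the implied constant depend only on $\gamma_0$.
\end{theorem}

\begin{proof}
Put $Y=2/(\gamma_0-\ai)$ and $t_0=Y/m$. For $y\geq Y$ we have $\lfloor(\gamma_0-1)y\rfloor\geq y/(e-1)+1$. So the integrand of $I$ vanishes on $[Y,m]$, and $H(Y)\geq Y/(e-1)+1$ for large $m$. In Steps 1--3 we construct a strategy with $\sup_TR(T)\leq G$ almost surely. Step 4 proves the lower bound under the pointwise condition.

\medskip{\it Step 1: the mean holding.} Let $N(t)=H(mt)$ for $t<t_0$, and $N(t)=m$ for $t\geq t_0$. Take $d=d_\infty(N)$ and $\rho=1+d/m$, and let $B$ and $x$ be given by \eqref{budget}. By Lemma \ref{basic}$(ii)$, $B=O(1)$ on $[0,t_0]$, so \eqref{loss} gives $\rho=\ai+O(m^{-2})$. The same lemma then gives
$$B(t)=\frac{mt}{e-1}+O(m^{-1})\qquad(0\leq t\leq t_0).$$
Substituting $y=mt$ in \eqref{loss} yields $\rho=\ai+\ai I/m^2+O(m^{-3})$.

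For large $m$ we have $B(t_0)\leq H(Y)$. Thus $x(t)\leq H(mt)$ on $[0,t_0]$, and $x=B$ on $[t_0,1]$. Put $x_0=x(t_0)=O(1)$. By \eqref{mean}, any strategy with $\E n=x$ on $[0,1]$ has expected ratio at most $\rho$.

\medskip{\it Step 2: purchases up to time $t_0$.} We use the distributional transform (R\"uschendorf \cite{Rus}). Let $Z$ have distribution function $F$, and let $U$ be independent of $Z$ and uniform on $(0,1)$. Then $v=F(Z-)+U(F(Z)-F(Z-))$ is uniform on $(0,1)$, and $Z=\min\{t:F(t)\geq v\}$ almost surely.

Draw $G$ and $U$ independently, and put $r_j=j/((G-1)m)$, with $r_j=0$ if $G=\infty$. For an independent uniform index $J\in\{1,\ldots,m\}$, the variable $r_J$ has distribution function $F(t)=H(mt)/m$ on $[0,\infty)$. Define
$$v_j=F(r_j-)+U(F(r_j)-F(r_j-)),\qquad n(t)=\#\{j:mv_j\leq x(t)\}\quad(t\leq t_0).$$
Since $v_J$ is uniform, $\E n(t)=x(t)$. Almost surely, $mv_j\leq x(t)\leq mF(t)$ implies $r_j\leq t$. Hence for $0<T\leq t_0$,
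$$n(T)\leq(G-1)mT,\qquad C(T)\leq n(T)+mT\leq GmT .$$

\medskip{\it Step 3: purchases after time $t_0$.} Let $n_0=n(t_0)$, and put $\psi(L)=\E\max\{n_0,L\}$ for $0\leq L\leq m$. This function is continuous and nondecreasing from $x_0$ to $m$, and $L\leq\psi(L)\leq L+x_0$. For $t_0\leq t\leq1$, let $L(t)$ be the largest $L$ with $\psi(L)=x(t)$. Draw an independent $U'$, uniform on $[0,1)$, and put
$$n(t)=\max\{n_0,\lfloor L(t)+U'\rfloor\}.$$
Since $n_0$ is an integer, $\E n(t)=\psi(L(t))=x(t)$. In particular, the two definitions agree almost surely at $t_0$. The function $n$ is nondecreasing and right-continuous, with $n(1)=m$, so it defines a schedule.

Let $t_0<T\leq1$. If $n(T)=n_0$, then $C(T)\leq n_0+mT\leq GmT$. Otherwise $n(T)\leq x(T)+1$. Throughout $[0,1]$ we also have $n(t)\geq x(t)-x_0-1$. Therefore
$$C(T)\leq\E C(T)+1+(x_0+1)T,\qquad R(T)\leq\rho+\frac1Y+\frac{x_0+1}m .$$
The last bound tends to $(\ai+\gamma_0)/2$, so it is at most $\gamma_0\leq G$ for large $m$.

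\medskip{\it Step 4: the lower bound.} Let a strategy obey $G$ pointwise. For $0<T<1$, every schedule has $C(T)\geq n(T)+(m-n(T))T$. Hence
$$n(T)\leq\min\Big\{m,\Big\lfloor(R(T)-1)\frac{mT}{1-T}\Big\rfloor\Big\}.$$
The right-hand side is nondecreasing in $R(T)$, and $R(T)$ is stochastically dominated by $G$. Thus $\E n\leq\widetilde N$, where
$$\widetilde N(t)=H\Big(\frac{mt}{1-t}\Big)\quad(t<1),\qquad\widetilde N(t)=m\quad(t\geq1).$$
The budget function for $\widetilde N$ and $d_\infty(\widetilde N)$ is at least $mt/(e-1)$. Apply Lemma \ref{lower} and \eqref{loss}, and substitute $t=y/(m+y)$. The expected ratio is at least
$$\ai+\frac{\ai}m\int_0^Ye^{-y/(m+y)}\Big(\frac{my}{(e-1)(m+y)}-H(y)\Big)_+\frac{m\,dy}{(m+y)^2},$$
which equals $\ai+\ai I/m^2+O(m^{-3})$.
\end{proof}

\begin{corollary}\label{single}
Fix $\gamma>\ai$, and let $c=m(\gamma-1)$ and $\varepsilon=(\gamma-\ai)/(\gamma-1)$. Require that the ratio exceeds $\gamma$ with probability at most $\delta\in[0,1]$. For all sufficiently large $m$, the following statements hold.

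\noindent$(i)$ Under either condition, and uniformly in $\delta$, the optimal expected ratio is
$$\ai+\frac e{2m^2}\sum_{j\geq1}(1-m\delta-j\varepsilon)_+^2+O(m^{-3}).$$

\noindent$(ii)$ Under the uniform condition, expected ratio $\ai$ is attainable if and only if $\delta\geq(e^{1/c}-1)/(e-1)$. Under the pointwise condition this bound is sufficient, and $\delta\geq(e^{1/(c+1)}-1)/(e-1)$ is necessary.
\end{corollary}

\begin{proof}
Take $\gamma_0=\gamma$, and let $G=\infty$ with probability $\delta$ and $G=\gamma$ otherwise. For large $m$ and $y\le Y$, we have $H(y)=m\delta+(1-\delta)\lfloor(\gamma-1)y\rfloor$.

$(i)$ If $m\delta\geq\max\{1,Y\}$, both $I$ and the sum vanish. Otherwise $\delta=O(1/m)$, and dropping the factor $1-\delta$ changes $I$ by $O(1/m)$. On the interval where $\lfloor(\gamma-1)y\rfloor=j-1$, the function $y/(e-1)-m\delta-(j-1)$ rises with slope $1/(e-1)$ from a nonpositive value to $1-m\delta-j\varepsilon$. Its positive part has integral $\frac{e-1}2(1-m\delta-j\varepsilon)_+^2$. Sum over $j$ and apply Theorem \ref{tail}.

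$(ii)$ Under the uniform condition, Lemma \ref{delay} gives $\E n(t)\leq m\delta$ for $t<\sigma:=1/c$. Under the pointwise condition, Step 4 gives the same bound for $t<\sigma:=1/(c+1)$. Use the cap that equals $m\delta$ before $\sigma$ and $m$ afterwards. If expected ratio $\ai$ is attained, Lemma \ref{lower} and \eqref{loss} force $d=m/(e-1)$ and $B\leq N$ almost everywhere on $[0,1]$. Then $B$ equals $X(t)=m(e^t-1)/(e-1)$ there, and $X(\sigma)\leq m\delta$. This proves both necessary conditions.

For sufficiency we may take $\delta=(e^{1/c}-1)/(e-1)$, so that $X(1/c)=m\delta$. For $1\leq j\leq ct_0=O(1)$ and large $m$,
$$X\Big(\frac{j+1}c\Big)-X\Big(\frac jc\Big)=1-\varepsilon+O(m^{-1})<1-\delta .$$
Hence $X(t)\leq H(mt)$ on $[0,t_0]$. So $X$ is the budget function of Step 1 on $[0,1]$, and the strategy constructed there has $\rho=\ai$.
\end{proof}

\begin{remark}
Both thresholds in $(ii)$ equal $(1+o(1))/((e-1)(\gamma-1)m)$. Thus a strategy that is optimal in expectation cannot make its failure probability decay faster than $1/m$, however it correlates the $m$ purchases.
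\end{remark}

\section{Conclusions and Future Work}

The results can be summarized as follows.

1) {\it Exact Trade-off.} For every $m$, every $\gamma\geq\alpha_m$ and every $K$, the Control and Staggering Strategy minimizes the expected ratio among $K$-strategies with sure ratio at most $\gamma$. The whole cost of the guarantee comes from not buying before the golden times.

2) {\it Limit of Improvement over the Golden Section.} For $\alpha_m\le\gamma\leq2$ and unrestricted randomization, the product of $\gamma-\ai$ and the optimal expected excess is of order $m^{-2}$. The golden section strategy is the endpoint at which the two factors are equal.

3) {\it Tail Constraints.} For thresholds bounded away from $\ai$, one integral gives the optimal expected ratio up to $O(m^{-3})$. To this accuracy, protecting all durations at once costs no more than protecting each duration separately.

\medskip The following questions remain open.

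$\bullet$ What is the exact optimum for fixed $m\geq2$ and a general failure probability $\delta>0$?

$\bullet$ What replaces Theorem \ref{tail} when the thresholds are within $O(1/m)$ of $\ai$?

$\bullet$ Does Theorem \ref{optimal} have an analogue when purchases are allowed only at integer times?

\end{document}
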